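# Recommendations at Checkout with Multi-Item Carts: Tight Bounds on the Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study add-on recommendations under inventory constraints and adversarial arrivals when a cart holds up to $k$ primary items, all of which must be in stock for a recommendation to be made. Chen, Ma, Simchi-Levi, and Xin obtained a $1/4$ guarantee for single-item carts and asked how the competitive ratio depends on $k$. We answer this question against the standard linear programming benchmark. We assume that no item is requested as a primary item more often than it is stocked, since otherwise no positive ratio is possible for $k\ge2$. When every item has $b$ units and individual purchase probabilities tend to zero, the optimal ratio for every $k$ and $b$ is exactly

$$\max_{0<s<1}\ s\,(1-z^b)\bigl(1-s^{1/(kz)}\bigr),\qquad z=\frac{sb}{1+sb}.$$

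For arbitrary purchase probabilities and inventories of at most $b$, the optimal ratio is $\Theta(\max\{1,(\ln k)/b\}/k)$. It equals $(1+o(1))(\ln k)/(bk)$ as $k\to\infty$ with $b\le2.86\ln k$. Thus small inventories admit better guarantees than large ones, by a logarithmic factor.

**Keywords:** revenue management • personalized recommendations • online algorithms • competitive ratio

## 1. Introduction

A retailer who sells an item as an add-on may later lose a customer who came for that item, along with everything else she would have bought. Chen et al. [4] introduced a model of this trade-off in which each customer has one primary item. In online grocery, one of their motivating applications, a cart usually holds many. They pose the dependence of the competitive ratio on the number of primary items as an open problem. They also ask about choice models that depend on a customer's profile. This paper treats both.

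### 1.1. Model and Main Tension

Each customer arrives with a cart of at most $k$ items and her own choice function over add-ons. If the whole cart is in stock, she buys it and is shown an assortment, from which she buys at most one add-on. Otherwise she leaves. As in [4], the retailer controls only the recommendations.

In [4], all customers who request an item are alike, so serving half of them is enough. With larger carts, the last request for an item may be far more valuable than all earlier ones, and a single add-on sale can block it. The retailer must therefore limit the probability that an item is ever sold as an add-on. It must also control how these events are correlated across the items of carts that it has not yet seen.

#### 1.1.1. Discussion of the Primary Demand Assumption

We assume that each item appears in no more carts than it has units. In [4] this is without loss of generality. For $k\ge2$, some such assumption is needed. With unit inventories, a cheap cart $\{1,2\}$ blocks a later expensive cart $\{1,3\}$ under every policy, while the benchmark serves the second cart. Our assumption removes this loss, which has nothing to do with recommendations.

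### 1.2. Performance Metric and Main Results

We compare expected revenue with a linear program (LP) that knows the arrival sequence. Under the assumption above, we prove two results.

1. For a common inventory $b$ and vanishing individual purchase probabilities, the optimal ratio is the expression $c(k,b)$ in the abstract (Theorem 1). The total probability of buying some add-on need not be small.
2. For arbitrary probabilities and inventories of at most $b$, we determine the order of the optimal ratio for all $k$ and $b$. As $k\to\infty$, we also determine the leading constant when $b\le2.86\ln k$ (Theorem 2 and Corollary 1).

**Table 1.** Values of $c(k,b)$. The last column shows leading terms.

| | $k=1$ | $k=2$ | $k=3$ | $k=10$ | $k\to\infty$ |
|---|---|---|---|---|---|
| $b=1$ | 0.292 | 0.228 | 0.192 | 0.103 | $(\ln k)/k$ |
| $b=2$ | 0.284 | 0.209 | 0.169 | 0.080 | $(\ln k)/(2k)$ |
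| $b\to\infty$ | 0.221 | 0.135 | 0.097 | 0.033 | $0.349/k$ |

The entry $0.221$ shows that the $1/4$ guarantee of [4] cannot survive customer profiles, even for single-item carts.

### 1.3. Directly Related Existing Results

For $k=1$ without profiles, Chen et al. [4] prove a lower bound of $1/4-\varepsilon$ and an upper bound of $0.43$. We know of no earlier bound for $k\ge2$.

Without primary items, the problem is the assortment problem of Golrezaei et al. [7]. Their guarantee improves from $1/2$ to $1-1/e$ as inventories grow, which is the opposite of the trend in Table 1.

Protecting items by independent coin flips, as in the single-leg problem [1], gives a guarantee of order $1/k$ for our problem. A union bound over the cart gives the same order. Neither captures the logarithmic factor.

### 1.4. New Algorithmic Techniques

Our main algorithms first plan assortments deterministically. They then show the plan to a customer with a probability that is inversely proportional to the realized risk her cart has faced. This keeps one customer's stockout from distorting the chances of later customers, and it requires no simulation.

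Reweighting of this kind was developed by Blikstad et al. [2] for online edge coloring and by Martinsson [12] for fractional coloring; see also [3]. We apply it to sets of items, and use the fact that a customer buys at most one add-on to bound all the joint moments we need. Our planning step adapts the concave-returns method of Devanur and Jain [5]. The exponential view of small purchase probabilities goes back to Mehta and Panigrahi [13].

### 1.5. New Analytical Bounds and Comparison with Literature

A matching upper bound must defeat two strategies that the classical triangular instance [10] leaves open.

First, an algorithm could concentrate its sales on a few items and leave the others intact. We prevent this by hiding the benchmark's assortment among many nearly orthogonal decoys.

Second, an algorithm could correlate its protection decisions across all items, for instance by making no recommendations for long periods. We prevent this by stacking many price tiers and drawing each cart from all earlier tiers. The two-scale example of [4] is the starting point for this stacking.

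### 1.6. Other Related Work

Udwani [14] gives recent progress on matching with stochastic rewards against an offline policy rather than the LP. Ma et al. [11] study products that consume several resources under known demand distributions. Neither model has an exogenous cart that enables a recommendation. With full service and no protection, our formula reduces to the $b$-matching ratio $1-(1+1/b)^{-b}$ of [9].

### 1.7. Outline of the Paper

Section 2 gives the model, the results, and the hard instance. Sections 3 and 4 present and analyze the algorithm for small probabilities. Section 5 treats arbitrary probabilities, and Section 6 concludes. The appendices prove the upper bound and the asymptotic formula.

## 2. Model Specification

Item $j\in[n]$ has inventory $b_j\ge1$, full price $r_j$, and add-on price $r_j^{\rm disc}\in[0,r_j]$. There is no replenishment.

### 2.1. Choice Functions for Add-ons

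Customer $t\in[T]$ has a nonempty cart $C_t\subseteq[n]$ with $|C_t|\le k$. She also has a nonempty, downward-closed family $\mathcal A_t$ of feasible assortments, each disjoint from $C_t$.

When shown $A\in\mathcal A_t$, she buys $j$ with probability $q_{tj}(A)$, independently of the past. These probabilities vanish outside $A$ and sum to at most 1. As in [4, 7], we assume *substitutability*:

$$q_{tj}(A')\ge q_{tj}(A)\qquad\text{for } j\in A'\subseteq A.$$

We also assume an oracle that maximizes $\sum_jw_jq_{tj}(A)$ over $\mathcal A_t$ for given weights $w\ge0$. The cart and the choice function are revealed on arrival.

### 2.2. Problem Definition and Main Results

A customer is *served* if all of $C_t$ is in stock. She then buys one unit of each cart item and may be shown in-stock add-ons. The retailer cannot turn her away.

**Assumption 1.** Every item $j$ belongs to at most $b_j$ carts.

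This assumption holds throughout the paper. The benchmark $\mathsf{OPT}$ is the value of the following extension of the LP in [4]:

$$\begin{aligned}
\max\ &\sum_t\sum_{A\in\mathcal A_t}\Bigl(\sum_{i\in C_t}r_i+\sum_jr_j^{\rm disc}q_{tj}(A)\Bigr)y_t(A)\\
\text{s.t. }&\sum_t\sum_{A\in\mathcal A_t}\bigl(\mathbf 1[j\in C_t]+q_{tj}(A)\bigr)y_t(A)\le b_j&&j\in[n],\\
&\sum_{A\in\mathcal A_t}y_t(A)\le1,\quad y_t(A)\ge0&&t\in[T].
\end{aligned}$$

Fix an optimal solution. Put $y_{tj}=\sum_Aq_{tj}(A)y_t(A)$ and $y_j=\sum_ty_{tj}\le b_j$. Then

$$\mathsf{OPT}\le R^{\rm prim}+R^{\rm add},\qquad R^{\rm prim}:=\sum_t\sum_{i\in C_t}r_i,\qquad R^{\rm add}:=\sum_jr_j^{\rm disc}y_j.\tag{1}$$

For all weights $w\ge0$, we also have

$$\sum_jw_jy_{tj}\le\max_{A\in\mathcal A_t}\sum_jw_jq_{tj}(A).\tag{2}$$

An algorithm is $c$-competitive on a class of inputs if its expected revenue satisfies $\mathsf{ALG}\ge c\cdot\mathsf{OPT}$ on each of them. We consider two classes with carts of size at most $k$.

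- $\mathsf{CR}(k,b)$ is the supremum of achievable ratios when all $b_j\le b$.
- $\mathsf{CR}_\varepsilon(k,b)$ is the supremum when all $b_j=b$ and all $q_{tj}(A)\le\varepsilon$.

For $s\in(0,1]$ and $\alpha\in[0,1]$, define

$$f(s,\alpha)=s(1-z^b)\bigl(1-(1-\alpha)^{1/z}\bigr),\qquad z=\frac{sb}{1+sb}.$$

Since $0\le f\le s$, setting $f(0,\alpha)=0$ makes $f$ continuous on $[0,1]^2$. Let

$$c(k,b)=\max_{0\le\alpha\le1}f\bigl((1-\alpha)^k,\alpha\bigr).$$

This is the expression in the abstract. Informally, $\alpha$ is the probability that an item is ever sold as an add-on, and $s$ is the probability that a cart is unaffected.

**Theorem 1.** *Under Assumption 1, $\lim_{\varepsilon\to0}\mathsf{CR}_\varepsilon(k,b)=c(k,b)$ for all integers $k,b\ge1$.*

**Theorem 2.** *Under Assumption 1, for all integers $k,b\ge1$,*

$$\max\left\{\frac{k^k}{2(k+1)^{k+1}},\ (1-o(1))\frac{\ln k}{bk}\right\}\le\mathsf{CR}(k,b)\le c(k,b),$$

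*where $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$. The first lower bound needs no bound on the inventories.*

**Corollary 1.** *Let $\gamma=\max_{0<s<1}s\ln(1/s)(1-e^{-1/s})\approx0.3487$. As $k\to\infty$, uniformly in $b$,*

$$c(k,b)=\frac{1+o(1)}k\max\Bigl\{\frac{\ln k}b,\ \gamma\Bigr\}.$$

*Hence, under Assumption 1, $\mathsf{CR}(k,b)=\Theta(\max\{1,(\ln k)/b\}/k)$, and $\mathsf{CR}(k,b)=(1+o(1))(\ln k)/(bk)$ whenever $b\le(\ln k)/\gamma$.*

### 2.3. A Motivating Example for Our Algorithm

**Example 1.** Item 1 has two units. The first customer has an unrelated cart and will surely buy item 1 as an add-on. The second has cart $\{1\}$. The third has cart $\{1,2\}$, where $r_2$ is arbitrarily large.

A rule that lets expected add-on sales reach half of the inventory makes the first sale and loses the third customer. Its ratio tends to zero. The first add-on sale of an item therefore needs special treatment. Our algorithm limits the chance of that sale. Once it has occurred, the algorithm continues to offer the item.

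### 2.4. Upper Bound on Competitive Ratio

**Theorem 3.** *Under Assumption 1, $\mathsf{CR}_\varepsilon(k,b)\le c(k,b)$ for all $k,b\ge1$ and $\varepsilon>0$. For $k\ge2$, this holds even if the choice function is determined by the cart, through a rule announced in advance.*

We describe the instance here and analyze it in Appendix A.

**Definition 1 (Tier).** Fix integers $U\ge1$ and $m\ge2$. Take disjoint index sets $I_1,\dots,I_{Um}$, each of size $m^{3(m+1)}$. A tier of size $n$ consists of $n$ items with inventory $b$. Each item has a label in $[m]^{I_1\cup\dots\cup I_{Um}}$, and all labels occur equally often. Initially all items are *alive*.

There are $Um$ phases. In phase $l$, *option* $i\in I_l$ is the set of alive items whose label has $i$th coordinate 1. Draw

$$I_l=O_0\supset O_1\supset\dots\supset O_{m+1}=\{i^*\},$$

where $O_d$ is a uniformly random subset of $O_{d-1}$ containing a $1/m^3$ fraction of it. The phase has $m$ rounds of $bn/m$ customers each. In round $d$, an assortment is feasible if it is contained in one option of $O_d$. Each displayed item is bought with probability $1/n$.

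After the phase, the items in option $i^*$ cease to be alive. Items still alive after the last phase are *survivors*.

The instance has tiers $1,\dots,H$, with rapidly decreasing sizes and rapidly increasing prices. Tier 1 has no phases, and all its items count as survivors. After each tier, every survivor receives $b-1$ single-item carts with no add-on options.

The cart of a tier-$h$ customer is drawn as follows. Choose $k$ tiers independently and uniformly from $[h-1]$. Then choose distinct, uniformly random survivors of those tiers that have not yet been used in this way. Assumption 1 holds by construction.

## 3. Algorithm

Sections 3.1 and 3.2 apply to arbitrary probabilities. Sections 3.3 and 3.4 assume $b_j=b$ and $q_{tj}(A)\le\varepsilon$.

### 3.1. Offering Add-on Assortments

Call a vector $p_t\ge0$ *attainable* if it is coordinatewise at most a convex combination of the vectors $(q_{tj}(A))_j$, $A\in\mathcal A_t$. The next lemma is a form of the sub-assortment sampling in [6, 8].

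**Lemma 1.** *Let $p_t$ be attainable, and suppose customer $t$ is served. The retailer can generate a* pick *$J_t\in[n]\cup\{0\}$ with $\Pr[J_t=j]=p_{tj}$ for $j\in[n]$, such that she buys $J_t$ if it is an item in stock and buys no add-on otherwise.*

**Proof.** By first drawing an assortment at random, we may assume $p_{tj}\le q_{tj}(A)$ for a single $A$.

Run a clock through $[0,1]$. At each instant, display the in-stock items $j\in A$ that have accumulated less than $p_{tj}$ purchase probability. By substitutability, a displayed item accumulates at rate at least $p_{tj}$, so every item reaches its target. Show the customer the set displayed at a uniformly random instant.

If she buys an item, it is the pick. Otherwise, simulate the picks of out-of-stock items with the required conditional probabilities. This is possible because $\sum_jp_{tj}\le1$. □

Each of our algorithms chooses an attainable $p_t$ from the past and then an *activation* $Y_t\in\{0,1\}$, which can be 1 only if customer $t$ is served. If $Y_t=1$, it generates a pick. Otherwise it shows nothing and sets $J_t=0$.

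Let $N_j$ be the total number of picks of $j$. An item is *untouched* until its first pick.

**Lemma 2.** *Every such algorithm satisfies*

$$\mathsf{ALG}\ge\sum_jr_j^{\rm disc}\,\mathbb E\min\{N_j,b_j\}+\sum_t\sum_{i\in C_t}r_i\Pr[t\text{ is served},\ N_i=0].$$

**Proof.** If $N_j\ge1$, then either every pick of $j$ is a sale or $j$ sells out. In both cases it earns at least $r_j^{\rm disc}\min\{N_j,b_j\}$. If $N_j=0$, it earns $r_j$ from each served cart containing it. □

### 3.2. Activating Customers

For a set $K$ of at most $k$ items, write $p_t(K)=\sum_{j\in K}p_{tj}$. Whenever we use the following weights, we will have $p_t(K)<1$. Define

$$F_t(K)=\prod_{u\le t}\bigl(1-Y_up_u(K)\bigr),\qquad W_t(K)=\frac{\mathbf 1[K\text{ is untouched after time }t]}{F_t(K)}.$$

Each customer is assigned a *guard set* $K_t\subseteq C_t$, such that she is served whenever $K_t$ is untouched. Given a parameter $s$, she is activated with probability $\min\{1,s/F_{t-1}(K_t)\}$ if $K_t$ is untouched, and is not activated otherwise. Thus

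$$\Pr[Y_t=1\mid\text{past}]=W_{t-1}(K_t)\min\{F_{t-1}(K_t),s\}\le sW_{t-1}(K_t).\tag{3}$$

**Lemma 3.** *The process $W_t(K)$ is a martingale with mean 1. If $S$ is a set of customers whose guard sets are disjoint from one another and from $K$, then for every $\tau$,*

$$\mathbb E\Bigl[W_\tau(K)\prod_{u\in S}Y_u\Bigr]\le s^{|S|}.$$

**Proof.** When $Y_t=1$, the weight of $K$ is multiplied by $\mathbf 1[J_t\notin K]/(1-p_t(K))$, which has conditional mean 1. This proves the first claim.

For disjoint sets $K^1,\dots,K^d$, the product of these multipliers has conditional mean

$$\frac{1-\sum_ip_t(K^i)}{\prod_i(1-p_t(K^i))}\le1.\tag{4}$$

Consider

$$Z_t=W_{\min\{t,\tau\}}(K)\prod_{u\in S,\,u\le t}Y_u\prod_{u\in S,\,u>t}sW_t(K_u).$$

At step $t$, first reveal $Y_t$. If $t\in S$, replacing the factor $sW_{t-1}(K_t)$ by $Y_t$ does not increase the conditional expectation, by (3). Then reveal $J_t$. This does not increase it either, by (4). Hence $\mathbb EZ_T\le Z_0=s^{|S|}$. □

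### 3.3. Planning Add-on Sales

Fix $\alpha\in(0,1)$ and $0<s<(1-\alpha)^k$. Put $L=-\ln(1-\alpha)$.

We plan with an idealized item. Its picks follow a unit-rate Poisson process $\Pi$, and it is withdrawn if it has no pick by time $L$. Define

$$\psi(\lambda)=\min\{b,\Pi(\lambda)\}\,\mathbf 1[\Pi(L)\ge1],\qquad M(\ell)=\mathbb E\,\psi(s\ell),\qquad G(\ell)=\mathbb E\,M(\ell+b\xi),$$

where $\xi$ is exponential with mean 1.

**Lemma 4.** *The function $M$ is concave and nondecreasing, with $M(0)=0$ and $M(\ell)\le s\ell$. The derivative $G'$ is nonnegative, nonincreasing, and 1-Lipschitz. Moreover,*

$$G-M=bG',\qquad G'(0)=f(s,\alpha).$$

**Proof.** The right derivative $M'(\ell)$ is $s$ times the probability of the event

$$\{\Pi(s\ell)<b\}\cap\{s\ell<L\text{ or }\Pi(L)\ge1\}.$$

This event shrinks as $\ell$ grows, which proves the claims about $M$.

Integration by parts gives $G-M=bG'$. Also $G'(\ell)=\mathbb EM'(\ell+b\xi)$ is nonincreasing and lies in $[0,s]$. Finally, $|G''|=|G'-M'|/b\le1$ almost everywhere.

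To compute $G(0)$, run $\Pi$ up to an independent exponential horizon with mean $sb$. The first point precedes both $L$ and the horizon with probability $z(1-e^{-L/z})$. Each further point precedes the horizon with conditional probability $z$. Since $z/(1-z)=sb$,

$$G(0)=z(1-e^{-L/z})(1+z+\dots+z^{b-1})=b\,f(s,\alpha).$$

Now use $bG'(0)=G(0)$. □

### 3.4. Combined Algorithm

The algorithm keeps a *planned load* $\ell_j$ and a *realized load* $\Lambda_j$ for each item. Both start at zero.

**Procedure 1** (for customer $t$).

1. Choose $A_t\in\mathcal A_t$ to maximize $\sum_jr_j^{\rm disc}G'(\ell_j+\varepsilon)q_{tj}(A)$. Write $q_{tj}=q_{tj}(A_t)$, and increase each $\ell_j$ by $q_{tj}$.
2. Set $p_{tj}=0$ if $j$ is untouched and $\Lambda_j>L$. Otherwise set $p_{tj}=q_{tj}$.
3. Draw $Y_t$ by (3), with $K_t=C_t$.
4. If $Y_t=1$, generate a pick by Lemma 1 and increase each $\Lambda_j$ by $-\ln(1-q_{tj})$.

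Assumption 1 ensures that an untouched cart is in stock, so $C_t$ is a valid guard set. With a fixed tiebreaking rule, step 1 depends only on the arrival sequence.

## 4. Analysis

In this section, $\ell_j$ denotes the final planned load. Constants in $O(\cdot)$ depend only on $k,b,s,\alpha$. Since $kL<\ln(1/s)$, we may take $\varepsilon$ small enough that $k\varepsilon\le1/2$ and

$$\frac{k(L+\varepsilon)}{1-k\varepsilon}\le\ln\frac1s.\tag{5}$$

### 4.1. Bounding OPT via the Plan

**Lemma 5.** $\sum_jr_j^{\rm disc}M(\ell_j)\ge(f(s,\alpha)-\varepsilon)R^{\rm add}$.

**Proof.** Let $v_t$ be the maximum in step 1. Each load increment is at most $\varepsilon$, and $G$ is concave. Therefore

$$\sum_tv_t\le\sum_jr_j^{\rm disc}\bigl(G(\ell_j)-G(0)\bigr).$$

Loads only increase, so (2) gives

$$\sum_tv_t\ge\sum_jr_j^{\rm disc}G'(\ell_j+\varepsilon)\,y_j.$$

Combine these inequalities with $M=G-bG'$ and $G(0)=bG'(0)$:

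$$\sum_jr_j^{\rm disc}M(\ell_j)\ge\sum_jr_j^{\rm disc}\Bigl[b\bigl(G'(0)-G'(\ell_j)\bigr)+y_jG'(\ell_j+\varepsilon)\Bigr].$$

Since $b\ge y_j$ and $G'$ is nonincreasing and 1-Lipschitz, each bracket is at least $y_j(G'(0)-\varepsilon)$. □

### 4.2. Bounding the Algorithm's Revenue

**Lemma 6.** *For every customer $t$, we have $\Pr[Y_t=1]=s$, and $C_t$ is untouched at the end with probability at least $s$.*

**Proof.** While $j$ is untouched, step 2 ensures that $\sum_uY_up_{uj}\le L+\varepsilon$. Also $-\ln(1-x)\le x/(1-k\varepsilon)$ for $0\le x\le k\varepsilon$. By (5), it follows that $F_\tau(C_t)\ge s$ whenever $W_\tau(C_t)>0$.

Thus the inequality in (3) is an equality, and Lemma 3 gives $\Pr[Y_t=1]=s$. The probability that $C_t$ is never touched is $\mathbb E[W_T(C_t)F_T(C_t)]\ge s$. □

**Lemma 7.** *For every item $j$, $\mathbb E\min\{N_j,b\}\ge(1-O(\varepsilon^{1/5}))M(\ell_j)$.*

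**Proof.** Put $\delta=\varepsilon^{1/5}$, and assume that $2\delta\le L$ and $\delta<1$.

*Case 1: $\ell_j<\delta$.* The realized load never exceeds $2\delta$, so $j$ is never withdrawn. Also $\Pr[N_j\ge1]\le\ell_j$. Hence

$$\Pr[N_j\ge1]=\sum_tq_{tj}\Pr[Y_t=1,\ j\text{ untouched before }t]\ge\ell_j(s-\ell_j)\ge(1-\delta/s)M(\ell_j).$$

*Case 2: $\ell_j\ge\delta$.* Let $X=\sum_tY_tq_{tj}$, which has mean $s\ell_j$. By Lemmas 3 and 6, the activations of two disjoint carts have nonpositive covariance. By Assumption 1, a cart meets at most $kb$ carts, including itself. Therefore $\operatorname{Var}X\le kb\varepsilon s\ell_j$, and

$$\Pr[X<(1-\delta)s\ell_j]\le\frac{kb\varepsilon}{\delta^2s\ell_j}=O(\delta^2).$$

We next couple the picks of $j$ with $\Pi$. At a step with $Y_t=1$ and $p_{tj}>0$, let $J_t=j$ exactly when $\Pi$ has a point in the interval just traversed by $\Lambda_j$. If there is no such point, draw $J_t$ from its conditional law given $J_t\ne j$. Each interval is determined before $\Pi$ is inspected on it, so this gives the correct law for the process.

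Every interval has length at most $2\varepsilon$. Except with probability at most $2b\varepsilon$, the first $b$ points of $\Pi$ are more than $2\varepsilon$ apart. On that event, if $\Pi(L)\ge1$, the item is never withdrawn, and each of these points reached by $\Lambda_j$ produces a separate pick. The final realized load is at least $X$, so $\min\{N_j,b\}\ge\psi(X)$.

Consequently,

$$\mathbb E\min\{N_j,b\}\ge M((1-\delta)\ell_j)-O(\delta^2)\ge(1-\delta)M(\ell_j)-O(\delta^2).$$

Concavity gives $M(\ell_j)\ge\delta M(1)$, and $M(1)>0$. This turns the additive error into a relative error of $O(\delta)$. □

### 4.3. Proof of Theorem 1

Lemmas 2, 5, 6, and 7 give

$$\mathsf{ALG}\ge\bigl(f(s,\alpha)-O(\varepsilon^{1/5})\bigr)R^{\rm add}+sR^{\rm prim}.$$

Since $f(s,\alpha)\le s$, inequality (1) yields

$$\liminf_{\varepsilon\to0}\mathsf{CR}_\varepsilon(k,b)\ge f(s,\alpha).$$

Let $s$ increase to $(1-\alpha)^k$ and optimize over $\alpha$. Theorem 3 supplies the matching upper bound. □

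## 5. Analysis When Purchase Probabilities Are Arbitrary

The upper bound in Theorem 2 follows from Theorem 3. We prove its two lower bounds with two algorithms.

### 5.1. A Logarithmic Gain for Small Inventories

Assume $b_j\le b$, and let $k$ be large. Set

$$\delta=\frac1{\ln k},\qquad s=\frac{(\ln k)^3}k,\qquad\bar\ell=\frac{(1-\delta)\ln(\delta/s)}{sk}.$$

Then $\delta\le1/2$, $0<\bar\ell\le\delta^2$, and $s\bar\ell=(1-o(1))(\ln k)/k$.

**Procedure 2** (for customer $t$).

1. Run a clock through $[0,\delta]$. At each instant, choose the assortment $A$ with the largest expected add-on revenue among those containing only items with planned load below $\bar\ell$. Increase the planned loads at rates $q_{tj}(A)$, and reoptimize whenever one reaches $\bar\ell$. Let $\pi_{tj}$ be the total load added to $j$.
2. Set $p_{tj}=\pi_{tj}$ if $j$ is untouched, and $p_{tj}=0$ otherwise.
3. Let $K_t$ consist of the items $j\in C_t$ for which this is the $b_j$th cart containing $j$. Draw $Y_t$ by (3), and generate a pick if $Y_t=1$.

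Step 1 is a deterministic version of the breakpoint procedure in [4]. The vector $\pi_t$ is attainable and has sum at most $\delta$.

Each item is picked at most once, so only its $b_j$th request can fail. Thus $K_t$ is a valid guard set. The guard sets of different customers are disjoint.

Let $\ell_j=\sum_t\pi_{tj}\le\bar\ell$ and $R^{\rm plan}=\sum_jr_j^{\rm disc}\ell_j$.

**Lemma 8.** $R^{\rm add}\le(1+\delta)\,b\,R^{\rm plan}/\bar\ell$.

**Proof.** Items whose load reaches $\bar\ell$ contribute at most $bR^{\rm plan}/\bar\ell$ to $R^{\rm add}$.

The other items are eligible throughout step 1. By (2) and substitutability, they contribute at most $R^{\rm plan}/\delta$. Finally, $1/\delta\le\delta/\bar\ell$. □

**Lemma 9.** *For all $t$ and $j$, $\Pr[Y_t=1,\ N_j=0]\ge s(1-2\delta)$.*

**Proof.** Write $W=W_{t-1}(K_t)$ and $F=F_{t-1}(K_t)$. Put $a_u=\pi_u(K_t)/(1-\delta)$. Then

$$\frac1F\le\prod_{u<t}(1+a_uY_u).$$

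Expand this product and apply Lemma 3 to each term. Since $\sum_u\pi_u(K_t)\le k\bar\ell$,

$$\mathbb E[W/F]\le\prod_{u<t}(1+sa_u)\le\exp\Bigl(\frac{sk\bar\ell}{1-\delta}\Bigr)=\frac\delta s.$$

The inequality $\min\{F,s\}\ge s-s^2/F$, together with (3), now gives

$$\Pr[Y_t=1]\ge s(1-\delta).$$

Next we claim that, for every $u$,

$$\Pr[Y_t=1,\ J_u=j]\le\frac{s\pi_{uj}}{1-\delta}.$$

For $u\ge t$, this follows from $\Pr[Y_t=1]\le s$. For $u<t$, use (3), the martingale property, and $W_u(K_t)\le W_{u-1}(K_t)/(1-\delta)$:

$$\Pr[Y_t=1,\ J_u=j]\le s\,\mathbb E\bigl[\mathbf 1[J_u=j]\,W_u(K_t)\bigr]\le\frac{s\pi_{uj}}{1-\delta}.$$

Summing over $u$ gives $\Pr[Y_t=1,\ N_j\ge1]\le s\bar\ell/(1-\delta)\le s\delta$. Subtracting proves the lemma. □

By Lemma 9,

$$\mathbb EN_j=\sum_t\pi_{tj}\Pr[Y_t=1,\ j\text{ untouched before }t]\ge s(1-2\delta)\ell_j.$$

Lemma 9 also bounds the primary-revenue term in Lemma 2. Together with Lemma 8 and (1), this gives

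$$\mathsf{ALG}\ge s(1-2\delta)\bigl(R^{\rm plan}+R^{\rm prim}\bigr)\ge\frac{1-2\delta}{1+\delta}\cdot\frac{s\bar\ell}b\cdot\mathsf{OPT}=(1-o(1))\frac{\ln k}{bk}\,\mathsf{OPT}.$$

### 5.2. Unrestricted Inventories

Here we use the independent-protection idea discussed in [4]. At the start, *release* each item independently with probability $1/(k+1)$.

Activate a customer exactly when her cart contains no released item. Generate her pick from the revenue-maximizing assortment of released items $j$ that have fewer than $b_j$ picks. Unreleased items are never picked, so every active customer is served.

Let $R=\sum_jr_j^{\rm disc}N_j$, and consider

$$Q=\sum_t\sum_jY_t\,\mathbf 1[j\text{ is released}]\,r_j^{\rm disc}y_{tj}.$$

Items with $N_j=b_j$ contribute at most $R$ to $Q$. All other released items are eligible throughout. By (2) and substitutability, their contribution at time $t$ is at most the conditional expected value of that step's pick. Hence $\mathbb EQ\le2\,\mathbb ER$.

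Put $\kappa=k^k/(k+1)^{k+1}$. Since $y_{tj}=0$ for $j\in C_t$, independence gives $\mathbb EQ\ge\kappa R^{\rm add}$. Each cart is entirely unreleased with probability at least $\kappa$. Lemma 2 and (1) give $\mathsf{ALG}\ge(\kappa/2)\,\mathsf{OPT}$. This completes the proof of Theorem 2. □

## 6. Conclusions and Future Directions

Under Assumption 1 and the LP benchmark, we have determined the order of the optimal ratio for every cart size and inventory bound. For equal inventories and vanishing probabilities, we have determined its exact value. For large carts, the behavior changes at inventories of order $\ln k$.

Three questions remain.

1. With arbitrary probabilities and $b>(\ln k)/\gamma$, our bounds differ by a factor of up to $2e\gamma+o(1)\approx1.9$. We do not determine the constant there, or the exact ratio for fixed $k$.
2. Our upper bound uses constraints on the feasible assortments. Particular unconstrained choice models may admit better ratios.
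3. A retailer who may decline primary requests could protect a valuable last request by rejecting earlier ones. Our upper bound does not apply to that model.

## Appendix A. Proof of Theorem 3

### A.1. One Tier

Consider a tier of size $n$. Let $V$ be its number of add-on sales divided by $nb$. Let $\rho$ be the fraction of its survivors with at least one add-on sale. Define

$$\mu(s,\alpha)=\frac{\partial f}{\partial\alpha}=\frac1b(1+z+\dots+z^{b-1})(1-\alpha)^{1/(sb)}\in[0,1].$$

**Lemma A.1.** *Suppose each customer of the tier is served with probability at most $s\in(0,1]$, conditional on the past and on the sets $O_d$ drawn so far. Then, for every algorithm and every $\alpha\in[0,1]$,*

$$\mathbb EV\le f(s,\alpha)+\mu(s,\alpha)(\mathbb E\rho-\alpha)+C/m,$$

*where $C$ depends only on $b$ and $U$.*

**Proof.** Constants in $O(\cdot)$ depend only on $b$ and $U$. We regard $O_d$ as drawn just before round $d$, and $O_{m+1}$ as drawn after round $m$.

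*Step 1: The options are representative.* Let $g$ be a function on the alive items, with $|g|\le B$, that is determined before $O_d$ is drawn. Let $\bar g$ be its average, and let $g_i$ be its average over option $i$.

Under the uniform distribution on alive items, the centered indicators of the options in $I_l$ are orthogonal, with squared norms at most $1/m$. The inner product of $g$ with the $i$th is $(g_i-\bar g)/m$. Bessel's inequality gives

$$\sum_{i\in I_l}(g_i-\bar g)^2\le mB^2.$$

Each index of $O_{d-1}$ is retained with probability $m^{-3}$. Therefore

$$\mathbb E\max_{i\in O_d}|g_i-\bar g|\le B/m.\tag{A.1}$$

*Step 2: A potential for one item.* For $1\le x\le b$, put $v_x=z+z^2+\dots+z^{b-x}$, so that $v_b=0$. Let

$$\nu=b\mu(s,\alpha)=(1+v_1)(1-\alpha)^{1/(sb)}.$$

For an item with $x$ add-on sales and for $u\in[0,U]$, define

$$\varphi_u(x)=v_x-\nu e^u\quad(x\ge1),\qquad\varphi_u(0)=\int_u^\infty sb\,e^{-(1+sb)(y-u)}(1+v_1-\nu e^y)^+\,dy.$$

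Set $\Delta_u(x)=(1+\varphi_u(x+1)-\varphi_u(x))^+$ for $x<b$, and $\Delta_u(b)=0$. We claim that

$$\partial_u\varphi_u(x)+sb\,\Delta_u(x)-\varphi_u(x)=0.\tag{A.2}$$

For $1\le x<b$, this follows from $v_x=z(1+v_{x+1})$. For $x=b$, it is immediate. For $x=0$, note that $0\le\varphi_u(0)\le(1+v_1-\nu e^u)^+$. Hence

$$\Delta_u(0)=(1+v_1-\nu e^u)^+-\varphi_u(0),$$

and (A.2) follows by differentiating the integral.

At $u=0$, the integrand is positive up to the point $u_0$ with $e^{-sbu_0}=1-\alpha$, where $u_0=\infty$ if $\alpha=1$. Evaluating the integral gives

$$\varphi_0(0)=bf(s,\alpha)-\nu\alpha.$$

We also have $\varphi_U(x)\ge-\nu e^U\mathbf 1[x\ge1]$. The functions $\varphi$, $\partial_u\varphi$, and $\Delta$ are $O(1)$, and $\partial_u\varphi$ is $O(1)$-Lipschitz in $u$.

*Step 3: One phase.* Consider phase $l+1$. Put $u=l/m$, and let $a$ be the number of alive items. We track the number of sales plus $\sum_{j\text{ alive}}\varphi_u(x_j)$, where $x_j$ is the current number of sales of $j$. Condition on the history at the start of the phase, and let $x_j^0$ be the values of $x_j$ at that time.

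Each option contains $a/m$ items. The expected number of sales is therefore $O(a/m^2)$ per round and $O(a/m)$ per phase. The tracked quantity changes in three ways.

- **Sales.** Given the past, a customer in round $d$ increases it in expectation by at most
$$\frac sn\max_{i\in O_d}\sum_{j\in\text{option }i}\Delta_u(x_j).$$
Replace $x_j$ by its value at the start of the round, apply (A.1), and then replace that value by $x_j^0$. Each step changes the expected maximum by $O(a/m^2)$. Over the $bn$ customers, the expected increase is at most $\frac{sb}m\sum_j\Delta_u(x_j^0)+O(a/m^2)$.
- **Removal.** By (A.1) for $O_{m+1}$, removing option $i^*$ changes it in expectation by $-\frac1m\sum_j\varphi_u(x_j^0)+O(a/m^2)$.
- **Time.** Advancing $u$ by $1/m$ changes it in expectation by $\frac1m\sum_j\partial_u\varphi_u(x_j^0)+O(a/m^2)$.

The three sums are over the items alive at the start of the phase. They cancel by (A.2).

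*Step 4: Summing the phases.* Over $Um$ phases, the expected increase is at most $O(n/m)$. The survivors form a fraction $(1-1/m)^{Um}\le e^{-U}$ of the tier, so their final potential is at least $-\nu n\rho$. Consequently,

$$nb\,\mathbb EV-\nu n\,\mathbb E\rho\le n\bigl(bf(s,\alpha)-\nu\alpha\bigr)+O(n/m).$$

Dividing by $nb$ proves the lemma. □

### A.2. Stacking the Tiers

Fix $U$ and $\eta\in(0,1)$. Choose $m$ with $C/m\le\eta$, and then choose $H$. Choose the tier sizes $n_H,n_{H-1},\dots,n_1$ in that order, each sufficiently large, with $n_H\ge1/\varepsilon$.

Give the items of tier $h$ a common full and add-on price $r_h$. Take $r_1=0$, and for $h\ge2$ take $r_h>0$ with

$$\sum_{h'<h}r_{h'}n_{h'}\le\eta r_hn_h.$$

Suppose an algorithm is $c$-competitive. For $h\ge2$, consider the prefix of the input that ends with the last phase of tier $h$. The LP can serve only the customers of tier $h$ and show option $i^*$ throughout each phase. This sells $b$ units of every nonsurvivor, and so earns at least $(1-e^{-U})r_hn_hb$. The algorithm earns at most $(V_h+\eta)r_hn_hb$. Averaging over the random input gives

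$$\mathbb EV_h\ge c(1-e^{-U})-\eta.\tag{A.3}$$

Let $\rho_1=0$ and $\bar\rho_h=(\rho_1+\dots+\rho_h)/h$. After its $b-1$ single-item carts, a survivor is in stock exactly when it had no add-on sale.

Tier $h$ has $Umbn_h$ customers. By our choice of sizes, later carts use an arbitrarily small fraction of the survivors of each tier. Therefore each tier-$h$ customer is served with conditional probability at most $s(\bar\rho_{h-1})$, where

$$s(x)=\min\{1,(1-x)^k+\eta\}.\tag{A.4}$$

Put $c_\eta=\max_xf(s(x),x)$ and $\tilde\mu(x)=\mu(s(x),x)$. Apply Lemma A.1 conditionally on the earlier tiers, with $\alpha=\bar\rho_{h-1}$ and $s=s(\alpha)$. This gives

$$\mathbb EV_h\le c_\eta+\eta+\mathbb E\bigl[\tilde\mu(\bar\rho_{h-1})(\rho_h-\bar\rho_{h-1})\bigr].\tag{A.5}$$

The function $\tilde\mu:[0,1]\to[0,1]$ is continuous. Let $\omega$ be its modulus of continuity. Since $(\rho_h-\bar\rho_{h-1})/h=\bar\rho_h-\bar\rho_{h-1}$, on every sample path

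$$\sum_{h=2}^H\frac{\tilde\mu(\bar\rho_{h-1})(\rho_h-\bar\rho_{h-1})}h\le\int_{\bar\rho_1}^{\bar\rho_H}\tilde\mu(x)\,dx+\sum_{h=2}^H\frac{\omega(1/h)}h\le1+o(\ln H).$$

Average (A.3) and (A.5) over $h$ with weights proportional to $1/h$, and let $H\to\infty$. We obtain

$$c(1-e^{-U})\le c_\eta+2\eta.$$

By continuity of $f$, we have $c_\eta\to c(k,b)$ as $\eta\to0$. Letting $U\to\infty$ proves $c\le c(k,b)$.

### A.3. Choice Functions Determined by the Cart

Let $k\ge2$. The choice function of a tier customer is specified by her tier, her phase, the options removed earlier, and the current set $O_d$. The set $\mathcal T$ of these descriptions is finite, and its size does not depend on the tier sizes.

Color every $k$-set of items independently and uniformly with an element of $\mathcal T$. If the set lies in tiers earlier than the tier named by its color, give that cart the corresponding choice function. Give all other carts no add-on options.

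Fix tiers $h_1,\dots,h_k$, subsets $S_i$ of tier $h_i$, and a color. Put $N=\prod_in_{h_i}$. Count the tuples of distinct items in $S_1\times\dots\times S_k$ whose underlying set has that color. This count is a sum of at most $N$ independent variables in $[0,k!]$. By Hoeffding's inequality, it differs from its mean by more than $\theta N$ with probability at most $2\exp(-2\theta^2N/(k!)^2)$.

There are at most $2^{\sum_in_{h_i}}$ choices of the subsets. Because $k\ge2$, we have $N/\sum_in_{h_i}\ge n_H/k$. Hence, for every fixed $\theta>0$ and all large $n_H$, some coloring has all these counts within $\theta N$ of their means. Fix this coloring and announce it.

Now draw each cart as before, except that after choosing the $k$ tiers, choose the tuple uniformly among the unused survivor tuples of the required color. The unused survivor tuples form a fraction of $N$ that is bounded below independently of the tier sizes. Apply the counting property to the unused survivors and to the in-stock unused survivors. For sufficiently small $\theta$, the probability of service changes by an arbitrarily small amount, so (A.4) still holds.

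The rest of the argument is unchanged. This completes the proof of Theorem 3. □

## Appendix B. Proof of Corollary 1

Write $\lambda=\ln(1/s)$, and let

$$f_k(s)=s(1-z^b)(1-e^{-\lambda/(kz)}),$$

so that $c(k,b)=\max_sf_k(s)$.

**Upper bound.** If $s\le\gamma/k$, then $f_k(s)\le\gamma/k$. Otherwise $\lambda\le(1+o(1))\ln k$. Since $s/z=s+1/b$ and $z^b\ge e^{-1/s}$,

$$kf_k(s)\le\lambda s(1-e^{-1/s})+\lambda/b.$$

If $\lambda\le\sqrt{\ln k}$, the right side is at most $\gamma+\sqrt{\ln k}/b$. If $\lambda>\sqrt{\ln k}$, it is at most $o(1)+(1+o(1))(\ln k)/b$. Both are at most $(1+o(1))\max\{\gamma,(\ln k)/b\}$.

**Lower bound.** If $b\le(\ln k)/\gamma$, take $s=(\ln k)^3/k$. Then $z\to0$ and $\lambda/(kz)\to0$, so

$$kf_k(s)=(1+o(1))\lambda(s+1/b)\ge(1-o(1))(\ln k)/b.$$

If $b>(\ln k)/\gamma$, take the fixed $s$ that defines $\gamma$. Then $z\to1$ and $z^b\to e^{-1/s}$, so $kf_k(s)\to\gamma$.

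The statements about $\mathsf{CR}(k,b)$ follow from Theorem 2 and the inequality $k^k/(k+1)^{k+1}\ge1/(e(k+1))$. □
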